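# Resilient Collision-free Containment Under Exponentially Unbounded FDI Attacks: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rajabinezhad, Panagou and Zuo state that an adaptive observer, an adaptive compensator and a safety filter give collision-free, uniformly ultimately bounded (UUB) containment of heterogeneous linear agents under every false data injection (FDI) attack of at most exponential growth. That theorem is false as stated: an admissible attack makes the error of a scalar integrator unbounded. This note gives a short proof of a corrected theorem. If the two integral gain laws are replaced by time-weighted proportional laws, the full conclusion holds for the same agents, digraphs and attacks. As in the original argument, a matching equation must be solvable, the agents must start apart, and the filter is assumed feasible with a bounded correction (exponential growth suffices). For fully actuated agents with unconstrained inputs, a modified filter makes this last assumption unnecessary. Under the assumptions of the corrected theorem, the original controller bounds the error in time average.

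## I. Introduction

In containment control, the followers of a multi-agent system must approach the convex hull of a group of leaders. The safety-aware and attack-resilient (SAAR) problem of [1] also requires them to avoid collisions while exponentially growing signals corrupt their observers and control inputs. Theorem 1 of [1] asserts that a particular adaptive controller solves this problem.

The argument in [1] needs each gain to dominate the attack whenever the error is large. However, the gains integrate past errors, so a large present error does not imply a large gain. An attacker can wait while the admissible envelope grows, and then strike. A later treatment of the same compensator imposes domination as a requirement inside the proof [2, Theorem 1]. We show that the gap cannot be closed: **Theorem 1 of [1] is false, so it has no proof at its printed strength.** Any correct version must change the controller, the hypotheses or the conclusion.

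Our tools have clear precedents. Weighted sums are standard Lyapunov functions for positive systems [3], and nonsmooth Lyapunov analysis is applied to containment on digraphs, with bounded exogenous attacks, in [4]. An instantaneous error term is added to an adaptive coupling gain in [5]. Gains that depend on time and on the present error underlie funnel control [6], [7]. Dominating a matched disturbance [8], splitting the state along the input directions, and integrating a Lyapunov inequality against a gain law are classical high-gain techniques (see [6]). Joint safety programs restricted to nearby agents come from [9], and the feasibility of joint programs is studied in [10].

The contributions are as follows.

- Proposition 1 refutes [1, Theorem 1] for every tuning of its controller.
- Theorem 1 recovers the full conclusion after changing only the two gain laws, under conditions that [1] also uses (Assumptions 1, 3, 4 and 5 below). Its proof rests on two elementary inequalities. It differentiates no gain and uses no invariance principle. Corollary 1 removes the assumption on the filter for fully actuated agents with unconstrained inputs, by modifying the filter.
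- Theorem 2 uses the same two inequalities and the same assumptions to bound the time-averaged error of the unchanged controller.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. There are $N$ followers, indexed by $i,j$, and $M$ leaders, indexed by $l$, with states in $\mathbb R^n$:

$$\dot x_i=A_ix_i+B_iu_i,\quad u_i\in\mathcal U_i\subseteq\mathbb R^{m_i},\qquad \dot x_l=Sx_l. \tag{1}$$

Follower $i$ gives weight $a_{ij}\ge0$ to follower $j$, with $a_{ii}=0$, and weight $g_{il}\ge0$ to leader $l$. Define $\Phi\in\mathbb R^{N\times N}$ by $\Phi_{ij}=-a_{ij}$ for $j\ne i$ and $\Phi_{ii}=\sum_ja_{ij}+\sum_lg_{il}$.

**Assumption 1.** Every follower can be reached from some leader along a directed path.

**Assumption 2.** The spectrum of $S$ lies in the closed left half-plane, and its eigenvalues on the imaginary axis are simple.

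**Assumption 3.** Each $(A_i,B_i)$ is controllable, and the matching equation $S=A_i+B_i\Pi_i$ has a solution $\Pi_i$.

**Assumption 4.** The observer attacks $\gamma_i^{ol}$ and input attacks $\gamma_i^a$ are measurable, with norms at most $\mu\exp(\kappa t)$. The constants $\mu,\kappa>0$ are unknown to the controller.

**Remark 1.** These are the assumptions of [1], which takes $\mu=1$ and infers the existence of $\Pi_i$ from controllability. That inference fails for a double integrator with $S=-I$. We list the matching equation because the controller is undefined without it.

The following M-matrix fact is standard.

**Lemma 1.** Under Assumption 1, $\Phi$ is invertible and $\Phi^{-1}$ has nonnegative entries.

***Proof:*** Suppose that $\Phi v\ge0$ entrywise and that $v$ has a negative minimum. At any minimizing index $i$, every term of
$$(\Phi v)_i=\sum_ja_{ij}(v_i-v_j)+\sum_lg_{il}v_i$$
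is nonpositive, and hence zero. So no edge enters the set of minimizers from outside, contrary to Assumption 1. Thus $\Phi v\ge0$ implies $v\ge0$. Apply this to $\pm v$ for $v\in\ker\Phi$, and then to the columns of $\Phi^{-1}$. ∎

Set $x_i^*=\sum_{j,l}(\Phi^{-1})_{ij}g_{jl}x_l$. Since $(\Phi\mathbf 1)_j=\sum_lg_{jl}$, this is a convex combination of the leader states, and $\dot x_i^*=Sx_i^*$. With $\zeta_i$ the observer state of follower $i$, define

$$e_i=x_i-x_i^*,\qquad \eta_i=\zeta_i-x_i^*.$$

Stacking these vectors gives the containment error $e_c$ of [1] and the observer error $\eta$.

**Definition 1** (SAAR control problem). A controller solves the problem if the following hold.

1. The error $e_c$ is UUB. That is, there is $b$ such that for each $a\ge1$ there is $T(a)$ for which $\|e_c(t_0)\|,\|\eta(t_0)\|\le a$ implies $\|e_c(t)\|\le b$ for all $t\ge t_0+T(a)$. Both $b$ and $T$ may depend on $\mu,\kappa$, but not on $t_0\ge0$ or on the particular attack.
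2. $\|x_i(t)-x_j(t)\|\ge d_s$ for all $i\ne j$ and $t\ge t_0$, where $d_s>0$ is given.

## III. Main Results on SAAR Controller Design

We first recall the controller of [1]. Choose $Q_i,U_i\succ0$ and positive constants $q_i,\alpha_i,c_i,\delta_{ij}$. Let $P_i\succ0$ solve
$$A_i^\top P_i+P_iA_i+Q_i-P_iB_iU_i^{-1}B_i^\top P_i=0,$$
and put $K_i=-U_i^{-1}B_i^\top P_i$ and $H_i=\Pi_i-K_i$. The observer is

$$\dot\zeta_i=S\zeta_i+\exp(\vartheta_i)\xi_i+\gamma_i^{ol},\qquad \xi_i=\sum_ja_{ij}(\zeta_j-\zeta_i)+\sum_lg_{il}(x_l-\zeta_i). \tag{2}$$

With $\sigma_i=B_i^\top P_i(x_i-\zeta_i)$, the corrupted command is

$$\bar u_i=K_ix_i+H_i\zeta_i-\hat\gamma_i+\gamma_i^a,\qquad \hat\gamma_i=\frac{\exp(\hat\rho_i)\,\sigma_i}{\|\sigma_i\|+\exp(-c_it^2)}. \tag{3}$$

Let $h_{ij}=d_s^2-\|x_i-x_j\|^2$, whose derivative along (1) is affine in $(u_i,u_j)$. The safety filter computes the applied inputs in the order $i=N,\dots,1$ from

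$$\min_{u_i\in\mathcal U_i}\|u_i-\bar u_i\|^2\quad\text{subject to}\quad \dot h_{ij}\le-\delta_{ij}h_{ij}\ \text{ for all } j>i. \tag{4}$$

The gain laws of [1] are

$$\dot\vartheta_i=q_i\|\xi_i\|^2,\qquad \dot{\hat\rho}_i=\alpha_i\|\sigma_i\|. \tag{5}$$

Our correction replaces them by

$$\vartheta_i=q_i(1+t)\|\xi_i\|^2,\qquad \hat\rho_i=\alpha_i(1+t)\|\sigma_i\|. \tag{6}$$

These laws use the same local signals and need no knowledge of $\mu$, $\kappa$ or the global graph.

**Assumption 5.** The followers start at mutual distances of at least $d_s$. Along the solutions considered, the programs (4) are solvable and $\Delta u_i=u_i-\bar u_i$ satisfies $\|\Delta u_i\|\le\mu\exp(\kappa t)$.

**Remark 2.** The argument in [1] presupposes a safe start and feasibility, and treats $\Delta u_i$ as bounded. After enlarging $\mu$, Assumption 5 asks no more than this. Example 1 shows that feasibility is not automatic. The estimates below hold on any interval of existence and exclude finite escape. Asymptotic statements refer to solutions defined for all $t\ge t_0$.

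Write $k_i=\exp(\vartheta_i)$ and $\bar A_i=A_i+B_iK_i$. Since $\xi_i=-\sum_j\Phi_{ij}\eta_j$ and $\bar A_i+B_iH_i=S$, the errors obey

$$\dot\xi_i=S\xi_i-\sum_j\Phi_{ij}(k_j\xi_j+\gamma_j^{ol}), \tag{7}$$

$$\dot e_i=\bar A_ie_i+B_iv_i,\qquad v_i=H_i\eta_i+\gamma_i^a+\Delta u_i-\hat\gamma_i. \tag{8}$$

The next two lemmas hold under Assumptions 1, 3 and 4, whatever the gain laws. Let $w^\top=\mathbf 1^\top\Phi^{-1}$. By Lemma 1, all entries of $w$ are positive.

**Lemma 2.** With $C_0=\mu\sum_{i,j}w_i|\Phi_{ij}|$, the function $V=\sum_iw_i\|\xi_i\|$ satisfies

$$\dot V\le\|S\|V-\sum_ik_i\|\xi_i\|+C_0\exp(\kappa t). \tag{9}$$

***Proof:*** Where $\xi_i\ne0$, take the inner product of (7) with $\xi_i/\|\xi_i\|$. Since $\Phi_{ij}\le0$ for $j\ne i$,
$$\tfrac{d}{dt}\|\xi_i\|\le\|S\|\|\xi_i\|-\sum_j\Phi_{ij}k_j\|\xi_j\|+\mu\exp(\kappa t)\sum_j|\Phi_{ij}|.$$
Where $\xi_i=0$, the left side vanishes almost everywhere and the right side is nonnegative. Multiply by $w_i$, sum over $i$, and use $w^\top\Phi=\mathbf 1^\top$. ∎

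Now fix a follower and drop its index. For $z\in\mathbb R^n$ put $|z|=(z^\top Pz)^{1/2}$. The Riccati equation gives $\bar A^\top P+P\bar A=-Q-K^\top UK$, so there are $\lambda,\Lambda>0$ with
$$z^\top P\bar Az\le-\lambda|z|^2,\qquad |\bar Az|\le\Lambda|z|.$$
Let $p$ be the $P$-orthogonal projection of $e$ onto $\operatorname{im}B$, and let $y=B^\top Pe=B^\top Pp$. Since $B^\top P$ is injective on $\operatorname{im}B$, we have $|p|\le C_1\|y\|$ for a constant $C_1$.

**Lemma 3.** Fix $r\in(0,\infty]$. Let $p_r=p$ if $|p|\le r$ and $p_r=rp/|p|$ otherwise, and set $z=e-p_r$. If $y^\top v\le0$ whenever $|p|>r$, then

$$\tfrac{d}{dt}|z|\le-\lambda|z|+\Lambda|p_r|. \tag{10}$$

***Proof:*** The function $|z|^2=|e-p|^2+\max\{|p|-r,0\}^2$ is continuously differentiable in $e$, with gradient $2Pz$. The vector $B^\top Pz$ is zero if $|p|\le r$, and equals $(1-r/|p|)y$ otherwise. Hence $z^\top PBv\le0$, and (8) gives
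$$\tfrac12\tfrac{d}{dt}|z|^2\le z^\top P\bar A(z+p_r)\le-\lambda|z|^2+\Lambda|z||p_r|.$$
Divide by $|z|$ where $z\neq0$. Where $z=0$, the derivative of $|z|$ vanishes almost everywhere. ∎

**Theorem 1.** Under Assumptions 1, 3, 4 and 5, the controller (2)–(4) with the gain laws (6) solves the SAAR control problem.

***Proof:*** *Safety.* By (4), $\exp(\delta_{ij}t)h_{ij}$ is nonincreasing. It starts nonpositive, so $h_{ij}\le0$ throughout.

*Observer.* Put $\bar w=\sum_iw_i$, $s=V/\bar w$ and $q=\min_iq_i$. Some $\|\xi_i\|$ is at least the weighted mean $s$, so (6) and (9) give
$$\bar w\dot s\le\bar w\|S\|s-s\exp\big(q(1+t)s^2\big)+C_0\exp(\kappa t).$$
Choose $s_0\ge1$ with $qs_0^2\ge\kappa$ and $\exp(qs_0^2)\ge\bar w(\|S\|+1)+C_0$. Then $\dot s\le-s$ whenever $s\ge s_0$. As $s$ is a norm of $\eta$, there is a constant $D_0$ with

$$\|\eta(t)\|\le D_0\max\{1,\ \exp(t_0-t)\|\eta(t_0)\|\}. \tag{11}$$

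*Followers.* Suppose that $\|\eta\|\le D$ from some time $t_1$ on. We have $\sigma=y-B^\top P\eta_i$. If $\|y\|\ge2\max\{1,\|B^\top P\|D\}$, then $\|\sigma-y\|\le\|y\|/2$, and so
$$y^\top\sigma\ge\tfrac12\|y\|^2,\qquad \|\sigma\|\ge\tfrac12\|y\|,\qquad \|\sigma\|+\exp(-ct^2)\le2\|y\|.$$
By (3), (6) and (8),
$$y^\top v\le\|y\|\Big(\|H\|D+2\mu\exp(\kappa t)-\tfrac14\exp\big(\tfrac12\alpha(1+t)\|y\|\big)\Big).$$
This is nonpositive for every $t\ge0$ once also $\tfrac12\alpha\|y\|\ge\max\{\kappa,\ln(4\|H\|D+8\mu)\}$. Since $|p|\le C_1\|y\|$, Lemma 3 applies with a finite radius $r=r(D)$. Using $|p_r|\le r$ and $|z|\le|e|\le|z|+r$, we obtain

$$|e(t)|\le\exp(-\lambda(t-t_1))\,|e(t_1)|+(1+\Lambda/\lambda)\,r(D),\qquad t\ge t_1. \tag{12}$$

Let the initial errors be at most $a$. By (11), estimate (12) holds with $t_1=t_0$ and $D=aD_0$, which bounds $e$ in terms of $a$ alone. It also holds with $t_1=t_0+\ln a$ and $D=D_0$. Hence $|e(t)|\le1+(1+\Lambda/\lambda)r(D_0)$ after a delay that depends only on $a$. This holds for every follower, so $e_c$ is UUB. ∎

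**Remark 3.** The proof uses (6) only as a lower bound on the exponents. One may therefore keep the integrators (5), started at nonnegative values, and add (6) to them.

The assumption on the filter can be removed for fully actuated agents, such as those simulated in [1]. Fix $R>d_s$ and call two followers adjacent if their distance is less than $R$. On each connected component $\mathcal C$ of this proximity graph, replace (4) by

$$\min\sum_{i\in\mathcal C}\|u_i-\bar u_i\|^2\quad\text{subject to}\quad u_{\max\mathcal C}=\bar u_{\max\mathcal C},\quad \dot h_{ij}\le\delta_{ij}|h_{ij}|\ \text{ for adjacent } i<j \text{ in } \mathcal C. \tag{13}$$

This filter needs communication within each component. It switches with the graph, so solutions are taken in Filippov's sense. We use the standard fact that a measurable, locally bounded vector field has a Filippov solution from every initial point, and that each solution continues as long as it stays bounded [11, §7].

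**Corollary 1.** Let Assumptions 1, 2 and 4 hold, with $\operatorname{rank}B_i=n$ and $\mathcal U_i=\mathbb R^{m_i}$ for all $i$. Then (13) is always feasible. From every initial state with mutual distances of at least $d_s$, solutions under (2), (3), (6) and (13) exist for all time, and this controller solves the SAAR control problem. Here $b$ and $T$ also depend on a bound $L$ for the diameter of the leaders' convex hull.

***Proof:*** Full rank implies Assumption 3, and Assumption 2 provides a finite $L$. Giving every member of $\mathcal C$ the velocity of follower $\max\mathcal C$ makes each $\dot h_{ij}$ zero, so (13) is feasible. Its unique minimizer is Borel in $(x,\bar u)$, and comparison with this choice shows that it is locally bounded. Thus Filippov solutions exist. The filter ensures that

- (a) $\dot h_{ij}\le\delta_{ij}|h_{ij}|$ whenever $\|x_i-x_j\|<R$;
- (b) $u_i=\bar u_i$ whenever $\|x_i-x_j\|>NR$ for all $j>i$, because $i$ is then the largest index in its component.

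Both conditions hold on open sets of states and are affine in $u$, with coefficients continuous in the state. They therefore persist under Filippov regularization. Safety follows from (a) and Gronwall's inequality.

Estimate (11) does not involve the filter. Suppose that $\|\eta\|\le D$ and $\|e_j\|\le D$ for all $j>i$, from time $t_1$ on. By (b), $\Delta u_i=0$ whenever $\|e_i\|>D+L+NR$. The derivation of (12) needs a bound on $\Delta u_i$ only when $|p|>r(D)$, and $|e_i|\ge|p|$. So (12) holds after enlarging $r(D)$.

Now induct on $i=N,\dots,1$. Taking $t_1=t_0$ bounds each $e_i$ in terms of $a$, so solutions are global. Next take for $t_1$ a time after which $\eta$ and all $e_j$ with $j>i$ obey their ultimate bounds. Then (12) gives an ultimate bound for $e_i$ that is independent of $a$, reached after a delay that depends only on $a$. ∎

We now return to the unchanged controller of [1], with $t_0=0$.

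**Theorem 2.** Under Assumptions 1, 3, 4 and 5, the controller (2)–(5) avoids collisions and satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^t\|e_c(\tau)\|\,d\tau\le b,$$
where $b$ depends only on the agents, the graph, the tuning constants and $\kappa$.

***Proof:*** Safety follows as in Theorem 1. Put $\beta=\kappa+\|S\|$. Constants in $O(\cdot)$ may depend on $\mu$ and on the initial state.

Dropping the negative term in (9) gives $V=O(\exp(\beta t))$. Integrating (9) then gives $\int_0^tk_i\|\xi_i\|=O(\exp(\beta t))$. Since $\dot k_i=q_i\|\xi_i\|\cdot k_i\|\xi_i\|$, it follows that $k_i=O(\exp(2\beta t))$. Taking logarithms,

$$q_i\int_0^t\|\xi_i\|^2\le2\beta t+O(1). \tag{14}$$

Fix a follower and drop its index. The error $\varepsilon=x-\zeta$ obeys
$$\dot\varepsilon=\bar A\varepsilon-B\hat\gamma+\omega,\qquad \omega=B(\gamma^a+\Delta u)-k\xi-\gamma^{ol}=O(\exp(3\beta t)).$$
Let $\nu=\exp(-ct^2)$ and $Y=\tfrac12|\varepsilon|^2+\exp(\hat\rho)/\alpha$. Then
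$$\dot Y\le-\lambda|\varepsilon|^2+|\varepsilon||\omega|+\exp(\hat\rho)\frac{\nu\|\sigma\|}{\|\sigma\|+\nu}\le\frac{|\omega|^2}{4\lambda}+\alpha\nu Y.$$
As $\nu$ is integrable, Gronwall's inequality gives $Y=O(\exp(6\beta t))$. Taking logarithms again,

$$\alpha\int_0^t\|\sigma\|\le6\beta t+O(1). \tag{15}$$

By (14) and the Cauchy–Schwarz inequality, the upper limit of the time average of $\|\eta\|$ has a bound of the required kind. By (15) and $y=\sigma+B^\top P\eta_i$, the same holds for $|p|\le C_1\|y\|$. Finally, the hypothesis of Lemma 3 is vacuous for $r=\infty$, and integrating (10) gives
$$\lambda\int_0^t|e-p|\le|e(0)|+\Lambda\int_0^t|p|.$$
The claim follows from $|e|\le|e-p|+|p|$. ∎

## IV. Counterexamples

Throughout this section $n=1$, $A_i=S=0$ and $B_i=1$. Assumptions 2 and 3 then hold, with $\Pi_i=0$, $P_i>0$ and $K_i<0$. The first result shows that the time average in Theorem 2 cannot be replaced by a pointwise bound.

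**Proposition 1.** Consider one follower linked to one leader at the origin, with $\mathcal U=\mathbb R$ or $\mathcal U=[-1,1]$. Let $x(0)=\zeta(0)=0$ and $\gamma^{ol}=0$. For every $\kappa>0$, every tuning of (2)–(5) and all initial gains, there is a continuous attack with $\|\gamma^a(t)\|\le\exp(\kappa t)$ for which
$$\Delta u\equiv0\qquad\text{and}\qquad\limsup_{t\to\infty}\|e_c(t)\|=\infty.$$
In particular, [1, Theorem 1] is false, even with Assumption 5 added.

***Proof:*** Here $\zeta\equiv0$ and $e_c=x$. We prescribe the trajectory and solve for the attack. Take successive disjoint intervals $I_j=[t_j,t_j+\pi j]\subset(0,\infty)$ for $j\ge1$, and let
$$f(t)=j\sin^2\big((t-t_j)/j\big)\ \text{ on } I_j,\qquad f(t)=0\ \text{ elsewhere}.$$
Then $f$ is continuously differentiable, $-1\le\dot f\le1$, and $\max_{I_j}f=j$. Define

$$\gamma^a=\dot f-Kf+\frac{Pf}{Pf+\exp(-ct^2)}\exp\Big(\hat\rho(0)+\alpha P\int_0^tf\Big). \tag{16}$$

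Substitution shows that $x=f$ and $\hat\rho=\hat\rho(0)+\alpha P\int_0^tf$ solve the closed loop, with $u=\bar u=\dot f$. The closed loop is locally Lipschitz in its state, so this is its only solution.

Outside the intervals, $\gamma^a=0$. On $I_j$ we have $\int_0^tf\le\frac\pi2(1^2+\dots+j^2)\le2j^3$, and hence
$$\|\gamma^a\|\le\Gamma_j:=1+\|K\|j+\exp\big(\hat\rho(0)+2\alpha Pj^3\big).$$
The number $\Gamma_j$ does not depend on where the intervals lie. Choose each $t_j$ so late that $\exp(\kappa t_j)\ge\Gamma_j$. ∎

**Remark 4.** The failure does not depend on having a single follower. Give the attacked follower index $N$, and let each other follower rest, with its observer, at a leader of its own. Place these leaders far out on the negative axis, at least $d_s$ apart. Each distance $\varrho$ to follower $N$ is then large enough that $\dot h_{iN}\le2\varrho\le\delta_{iN}(\varrho^2-d_s^2)$, so the filter never acts.

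Nor does the failure depend on the attack pausing. In (16), with $\mathcal U=\mathbb R$ and $x(0)=f(0)$, let $f$ be the constant $\kappa/(\alpha P)$ plus a $\sin^2$ bump of height $j$ on $[j,j+j^{-3}]$ for each $j\ge1$. The bumps have finite total area, and $f$ and $\dot f$ grow at most polynomially. Thus $\gamma^a(t)\exp(-\kappa t)$ tends to a positive constant, while $x=f$ is unbounded.

**Example 1** (infeasibility of (4)). Take three followers linked to one leader at the origin, with $\mathcal U_i=\mathbb R$, no attacks, $\zeta_i(0)=0$ and
$$(x_1,x_2,x_3)(0)=(-d_s,-2d_s,0).$$
This state is collision-free. Under either gain law, at $t=0$ we have $u_3=0$ and $\bar u_2>0$. The only constraint on follower 2 is $u_2\le3\delta_{23}d_s/4$, so $u_2>0$. Follower 1 must then satisfy both $u_1\ge u_2$ and $u_1\le0$, which is impossible.

## V. Conclusion

The integral gain laws of [1] do not give UUB containment under an exponential attack envelope. Under Assumptions 1, 3, 4 and 5, they bound the error in time average, while the proportional laws (6) give the full SAAR conclusion. Both results follow from one weighted-sum inequality for the network and one distance inequality for each follower. For fully actuated agents with unconstrained inputs and bounded leaders, the filter (13) gives the SAAR conclusion from every collision-free start, with no assumption on the closed-loop trajectory.
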